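\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\Mn}{\mathcal{M}_n}
\newcommand{\B}{\mathrm{B}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\title{The price of unbounded support for density estimation in tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A density $f$ on $\R^d$, $d\ge2$, is observed through $n$ independent draws from its normalised Radon transform. Brenner Miguel and Steck found the pointwise minimax rate over Sobolev ellipsoids without any assumption on the tails of $f$. We show that for integrated loss the tails cannot be ignored, however light they are. For every smoothness $\beta>0$, every sufficiently large ellipsoid and every envelope for the tail probabilities, we determine the minimax $\mathbb L^p(\R^d)$-risk up to constants for $1<p<p_1$, where $p_1\in(2,2d)$ is explicit. In this range, the classical rate $n^{-\beta/(2\beta+2d-1)}$ holds if and only if the envelope forces bounded support. Even Gaussian tails cost a power of $\log n$. For $\beta>d/2$ and $p$ slightly above $p_1$, the tails cost nothing. One data-driven estimator attains all the rates for $1<p<p_1$ without logarithmic loss, and for $\beta>d/2$ it also attains the adaptive pointwise rate.
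\end{abstract}

\section{Introduction}\label{sec:intro}

Let $f$ be an unknown probability density on $\R^d$, $d\ge2$. In the idealised model of positron emission tomography (PET), emissions occur at independent points $X_1,\dots,X_n$ with density $f$, and only a uniformly oriented hyperplane through each point is recorded. The data are the i.i.d.\ pairs $(S_i,U_i)$, where $S_i$ is uniform on the sphere $\Sph$ and independent of $X_i$, and $U_i=\langle S_i,X_i\rangle$. Their density is $\rho_d^{-1}\Rad[f]$, where $\Rad$ is the Radon transform and $\rho_d$ is the area of $\Sph$.

Cavalier \cite{Cav} constructs an efficient estimator of $f(x)$ for analytic densities. Brenner Miguel and Steck \cite{BMS} study the same estimator over Sobolev ellipsoids of smoothness $\beta>d/2$. They show that the minimax mean squared error has order $n^{-(2\beta-d)/(2\beta+d-1)}$ and that adaptation to $\beta$ replaces $n$ by $n/\log n$. Their bounds are uniform in $x\in\R^d$ and need no condition on the support or the tails of $f$. We ask how far such a theory extends from the value $f(x)$ to the whole function.

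To our knowledge, the existing minimax results for integrated loss and finite smoothness concern bounded domains. Johnstone and Silverman \cite{JS} treat PET on the disc. Korostelev and Tsybakov \cite{KT} obtain the mean integrated squared error (MISE) $n^{-2\beta/(2\beta+3)}$ in the planar regression model, and Abhishek \cite{Abh} extends this to the exponential Radon transform. Empirical risk minimisers are studied by Klemel\"a and Mammen \cite{KM}, and $\mathbb L^p$-losses on the ball under white noise by Kerkyacharian et al.\ \cite{KLP}. We call $n^{-\beta/(2\beta+2d-1)}$ the \emph{classical rate} for the unsquared loss.

When the $X_i$ are observed directly, the role of the tails is known from Juditsky and Lambert-Lacroix \cite{JLL} and Goldenshluger and Lepski \cite{GL}. Slower rates occur for small $p$, and they disappear under a tail dominance condition which allows unbounded support \cite[Section 4]{GL}. For the MISE over Sobolev ellipsoids, the tails play no role at all. One might thus expect the classical rate in PET for sufficiently light tails.

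Our main result is a lower bound which shows that this is false for every tail envelope that does not eventually vanish. Together with a matching upper bound, it gives the following orders for the minimax MISE over a sufficiently large Sobolev ellipsoid of any smoothness $\beta>0$.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{ll}
\hline
Bound on $\PP(\|X_1\|>R)$, $R\ge1$ & Minimax MISE\\
\hline
$0$ & $n^{-2\beta/(2\beta+2d-1)}$\\
$\exp(-R^\alpha)$, $\alpha>0$ & $\big((\log n)^{(d-1)/\alpha}/n\big)^{2\beta/(2\beta+2d-1)}$\\
$R^{-\gamma}$, $\gamma\ge0$ & $n^{-1/\left(1+\frac{2d-1}{2\beta}+\frac{d-1}{d+2\gamma}\right)}$\\
\hline
\end{tabular}
\end{center}
The lower bound is local. In particular, the logarithmic loss already occurs in a neighbourhood of the standard normal density, the first test case of \cite{BMS}. The proof uses needle-shaped perturbations which point at a central source and are masked by its noise. It draws on the principle from microlocal analysis that an oscillation is seen only by the hyperplanes orthogonal to its frequency, see Quinto \cite{Qui}.

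The rest of this section fixes the notation and bounds the stochastic error of a kernel estimator. Section \ref{sec:mm} contains the minimax bounds, Section \ref{sec:dd} the data-driven estimator and Section \ref{sec:ex} the examples. The proofs are collected in Appendix \ref{sec:app}.

\paragraph*{Radon transform}
We write $\|\cdot\|$ for the Euclidean norm, $\B_r:=\{y\in\R^d:\|y\|\le r\}$, $|E|$ for the Lebesgue measure of $E$ and $\|\cdot\|_p$ for the norm of $\mathbb L^p(\R^d)$. For $g\in\mathbb L^1(\R^d)$, the value $\Rad[g](s,u)$ is the integral of $g$ over the hyperplane $\{y:\langle s,y\rangle=u\}$. With $\F_d[g](\xi):=\int e^{i\langle\xi,y\rangle}g(y)\dd y$, Fubini's theorem gives
\begin{equation}\label{eq:proj}
\F_1\big[\Rad[g](s,\cdot)\big](r)=\F_d[g](rs),\qquad \int_\R|\Rad[g](s,u)|\dd u\le\|g\|_1
\end{equation}
for $s\in\Sph$ and $r\in\R$. The first identity is the projection theorem. We also need the distribution function of $g$ and the potential of $f$,
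\[
N(g,t):=|\{x:|g(x)|>t\}|,\qquad I_f(x):=\int_{\R^d}\frac{f(y)}{\|x-y\|}\dd y .
\]

\paragraph*{Estimation strategy}
Fix once and for all an even function $\phi\in C^\infty(\R)$ with $\ind_{[-1/2,1/2]}\le\phi\le\ind_{[-1,1]}$. We start from the estimator of \cite{Cav,BMS} with a smooth cut-off, as in \cite[Remark 1.2]{BMS}:
\[
\widehat f_m(x):=\frac1n\sum_{i=1}^nK_m(\langle S_i,x\rangle-U_i),\qquad
K_m:=\F_1^{-1}\Big[\frac{\rho_d}{2(2\pi)^{d-1}}\,|\cdot|^{d-1}\phi(\cdot/m)\Big].
\]
By \eqref{eq:proj}, its expectation has the Fourier transform $\phi(\|\cdot\|/m)\F_d[f]$. Each summand is constant along a hyperplane and hence not integrable. We therefore split the estimator into frequency bands, which will be thresholded.

Let $m_0:=(\log n)^4$. We call the numbers $2^jm_0$, $j\in\N_0$, \emph{levels} and denote by $\Mn$ the set of levels not exceeding $n$. Set $\widehat\Delta_{m_0}:=\widehat f_{m_0}$, and $\widehat\Delta_m:=\widehat f_m-\widehat f_{m/2}$ for levels $m>m_0$. Then
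\begin{equation}\label{eq:band}
\widehat\Delta_m(x)=\frac{m^d}{n}\sum_{i=1}^nH\big(m(\langle S_i,x\rangle-U_i)\big),\qquad
\Delta_m:=\E_f[\widehat\Delta_m]=f*\big(m^d\kappa(m\,\cdot)\big),
\end{equation}
where $H=K_1$ for $m=m_0$ and $H=K_1-K_{1/2}$ otherwise, and $\kappa$ is correspondingly one of two fixed Schwartz functions. We write
\[
Z_m:=\widehat\Delta_m-\Delta_m,\qquad \sigma_m^2:=\frac{m^{2d-1}}{n},\qquad t_m:=\sigma_m^{2d/(2d-1)}=m^dn^{-d/(2d-1)} .
\]

\begin{prop}\label{prop:noise}
There are constants $C,c,n_0>0$, depending only on $d$, such that for every density $f$ with $I_f\le J$ and all $n\ge n_0$, $m\in\Mn$ and $t\ge t_m/4$,
\[
\int_{\R^d}\PP_f\big(|Z_m(x)|>t\big)^{1/2}\dd x\le C\Big(\frac{\sigma_m}{t}\Big)^{2d}\exp\Big(-c\min\Big\{\frac{t^2}{J\sigma_m^2},\,n^{1/3}\Big\}\Big).
\]
\end{prop}

By Minkowski's inequality, the left-hand side dominates $\E_f[N(Z_m,t)^2]^{1/2}$. The quantity $\sigma_m^2$ is the order of the variance bound in \cite[Proposition 1.3]{BMS}. Proposition \ref{prop:noise} adds that the noise exceeds a height $t\ge t_m$ only on a set of volume about $(\sigma_m/t)^{2d}$, whatever the density is.

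\section{Minimax theory}\label{sec:mm}

For $\beta,L>0$, let $\W^\beta(L)$ be the set of densities $f$ with
\[
\|f\|_{\W^\beta}^2:=\int_{\R^d}(1+\|\xi\|^2)^\beta|\F_d[f](\xi)|^2\dd\xi\le L .
\]
This class is bounded in $\mathbb L^q$ for some $q>2$ by the Sobolev embedding. H\"older's inequality then gives $I_f\le J(L,\beta,d)$ on $\W^\beta(L)$. An \emph{envelope} is any non-increasing function $T:[1,\infty)\to[0,1]$, and we set
\[
\W^\beta(L,T):=\Big\{f\in\W^\beta(L):\int_{\|y\|>R}f(y)\dd y\le T(R)\text{ for all }R\ge1\Big\}.
\]
The choice $T\equiv1$ gives the class of \cite{BMS}, and $T\equiv0$ means support in $\B_1$. The minimax risk over a class $\mathcal G$ is
\[
\mathfrak R_{n,p}(\mathcal G):=\inf_{\widehat f}\sup_{f\in\mathcal G}\E_f\big[\|\widehat f-f\|_p^p\big]^{1/p}.
\]
Define
\[
\tau:=\frac{\beta}{2\beta+2d-1},\qquad \frac1{p_1}:=\frac12-\frac{d-1}{d}\,\tau,\qquad \frac1{p_2}:=\frac12-\tau,
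\]
so that $2<p_1<\min\{2d,p_2\}$. With a radius $R\ge1$ we associate a bandwidth, a mass and a rate,
\begin{gather*}
h_n(R):=\big(R^{d-1}/n\big)^{1/(2\beta+2d-1)},\qquad M_n(R):=h_n(R)^\beta R^{d/2},\\
\varepsilon_{n,p}(R):=M_n(R)R^{d/p-d}=n^{-\tau}R^{d(1/p-1/p_1)} .
\end{gather*}
The envelope enters only through the \emph{effective radius}
\[
R_n:=\inf\{R\ge1:T(R)\le M_n(R)\}.
\]
Since $M_n$ is continuous and increasing and $T$ is non-increasing, we have $M_n(R_n)\le1$ and
\begin{equation}\label{eq:cross}
T(r)\ge M_n(R_n)\ \text{ for }1\le r<R_n,\qquad T(r)\le M_n(r)\ \text{ for }r>R_n .
\end{equation}

\begin{thm}[Upper bound]\label{thm:up}
Let $\beta,L>0$ and $1<p<p_1$. There are constants $C,n_0$, depending only on $L,\beta,p,d$, such that for every envelope $T$ and all $n\ge n_0$,
\[
\mathfrak R_{n,p}\big(\W^\beta(L,T)\big)\le C\,n^{-\tau}R_n^{d(1/p-1/p_1)} .
\]
\end{thm}

Theorem \ref{thm:up} is contained in Corollary \ref{cor:ad} below. The next theorem shows that no estimator does better.

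\begin{thm}[Lower bound]\label{thm:low}
Let $\beta>0$. There is $L_{\beta,d}>0$ such that for each $L>L_{\beta,d}$ there are constants $c,n_0>0$, depending only on $L,\beta,d$, with
\[
\mathfrak R_{n,p}\big(\W^\beta(L,T)\big)\ge c\,n^{-\tau}R_n^{d(1/p-1/p_1)}
\]
for every envelope $T$, every $p\in[1,\infty)$ and all $n\ge n_0$.
\end{thm}

Some condition on $L$ is needed, since $\W^\beta(L,0)$ is empty for small $L$. If $T(R)=0$, then $R_n\le R$ for all $n$. If $T$ is positive everywhere, then $R_n\to\infty$, because $M_n(R)\to0$ for fixed $R$. Hence the two theorems imply the following dichotomy.

\begin{cor}\label{cor:iff}
Let $\beta>0$, $L>L_{\beta,d}$ and $1<p<p_1$. If $T(R)=0$ for some $R$, then $\mathfrak R_{n,p}(\W^\beta(L,T))\asymp n^{-\tau}$. Otherwise $n^\tau\mathfrak R_{n,p}(\W^\beta(L,T))\to\infty$.
\end{cor}

We derive Theorem \ref{thm:low} from a local statement. It applies around any density that has a bright centre and faint activity up to a distance of order $R$.

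\begin{thm}[Local lower bound]\label{thm:loc}
Let $\beta,b>0$ and $L>L_0>0$. There are constants $c,n_0>0$, depending only on these numbers and $d$, with the following property. Let $n\ge n_0$, let $R\ge1$ satisfy $M_n(R)\le1$, and let $f_0\in\W^\beta(L_0)$ satisfy
\[
f_0\ge b\ \text{ on }\B_{1/2},\qquad f_0\ge b\,M_n(R)R^{-d}\ \text{ on }\B_{R/2}.
\]
Then, for every estimator $\widehat f$ and every $p\in[1,\infty)$,
\[
\sup\Big\{\E_f\|\widehat f-f\|_p:\ f\in\W^\beta(L),\ |f-f_0|\le f_0/2\Big\}\ge c\,\varepsilon_{n,p}(R).
\]
\end{thm}

Let us explain the idea. Most hyperplanes through a distant point $z$, $\|z\|\asymp R$, miss the centre and carry very few counts. A round bump at $z$ is seen by these hyperplanes and is comparatively easy to detect. We use instead a needle of width $h$ and length $Rh$ which points at the origin and oscillates across its axis. Up to a negligible error, it is seen only by hyperplanes that form an angle of order at most $1/R$ with the axis, and all of these cross the bright centre. An amplitude of order $(nRh^{2d-1})^{-1/2}$ therefore goes unnoticed. The faint activity around $z$ is needed only to keep the density non-negative.

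The next result shows that $p_1$ is the exact point at which the tails stop mattering, at least in the smoothness range of \cite{BMS}.

\begin{prop}\label{prop:dense}
Let $\beta>d/2$, $L>L_{\beta,d}$ and $p_1<p<p_2$. Then $\mathfrak R_{n,p}(\W^\beta(L,T))\asymp n^{-\tau}$ for every envelope $T$, including $T\equiv1$.
\end{prop}

We do not determine the minimax risk for $p=1$, $p=p_1$ or $p\ge p_2$.

\section{Data-driven method}\label{sec:dd}

The best thresholds depend on $\beta$ and $T$, and we now choose them from the data. For a constant $\chi\ge1$ and $m\in\Mn$, let
\[
W_m(t):=(\chi\sigma_m/t)^{2d},\qquad \mathcal T_m:=\{2^it_m:i\in\N_0\},
\]
and, with $\min\emptyset:=\infty$,
\begin{equation}\label{eq:that}
\widehat t_m:=\min\big\{t\in\mathcal T_m:N(\widehat\Delta_m,2t)\ge2W_m(t)\big\}.
\end{equation}
This selects the lowest height at which the observed excursion set is twice as large as noise alone could explain. The idea comes from the step-up rule of Benjamini and Hochberg \cite{BH}, which Abramovich et al.\ \cite{ABDJ} use to estimate sparse normal means. Here volumes replace counts, and the bound of Proposition \ref{prop:noise} replaces the null distribution.

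In order to retain isolated peaks, we combine $\widehat t_m$ with a local threshold modelled on the empirical penalty of \cite{BMS}:
\[
\widehat\lambda_m(x):=t_m+\chi\sigma_m\sqrt{\widehat\mu_m(x)\log n},\qquad
\widehat\mu_m(x):=\frac mn\sum_{i=1}^nH^2\big(m(\langle S_i,x\rangle-U_i)\big).
\]
The final estimator is
\[
\widetilde f:=\sum_{m\in\Mn}\widetilde\Delta_m,\qquad
\widetilde\Delta_m(x):=\widehat\Delta_m(x)\,\ind\big\{|\widehat\Delta_m(x)|>2\,(\widehat t_m\wedge\widehat\lambda_m(x))\big\}.
\]
It depends on none of $\beta$, $L$, $T$ and $p$.

\begin{thm}[Oracle inequality]\label{thm:or}
There is $\chi_d\ge1$, depending only on $d$, such that the following holds for $\chi\ge\chi_d$, $J\ge1$, $1\le p<2d$ and $n\ge n_0(J,\chi,d)$. For every density $f$ with $I_f\le J$ and every $m\in\Mn$,
\[
\E_f\|\widetilde\Delta_m-\Delta_m\|_p^p\le\frac{6^{p+1}d}{2d-p}\,\inf_{t>0}\Big\{\int_{\R^d}(|\Delta_m(x)|\wedge t)^p\dd x+t^pW_m(t)\Big\}+n^{-2d}.
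\]
\end{thm}

The infimum contains no logarithmic factor. Summation over the levels therefore yields the exact rates.

\begin{cor}\label{cor:ad}
Let $\chi\ge\chi_d$ and $L>0$.
\begin{enumerate}
\item[(i)] Let $\beta>0$ and $1<p<p_1$. There are $C,n_0$, depending only on $L,\beta,p,d,\chi$, such that for every envelope $T$ and all $n\ge n_0$,
\[
\sup_{f\in\W^\beta(L,T)}\E_f\big[\|\widetilde f-f\|_p^p\big]^{1/p}\le C\,\varepsilon_{n,p}(R_n).
\]
\item[(ii)] Let $\beta>d/2$. There are $C,n_0$, depending only on $L,\beta,d,\chi$, such that for all $n\ge n_0$,
\[
\sup_{x\in\R^d}\sup_{f\in\W^\beta(L)}\E_f|\widetilde f(x)-f(x)|^2\le C\Big(\frac{n}{\log n}\Big)^{-\frac{2\beta-d}{2\beta+d-1}} .
\]
\end{enumerate}
\end{cor}

The rate in (ii) is that of \cite[Corollary 3.2]{BMS}, and its logarithm is the price of adaptation by \cite[Theorem 3.4]{BMS}. Thus the global optimality in (i) is obtained without any loss in the pointwise rate.

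\section{Examples}\label{sec:ex}

We take $p=2$. For $L>L_{\beta,d}$, Theorems \ref{thm:up} and \ref{thm:low} say that the minimax MISE has the order
\[
\varepsilon_{n,2}(R_n)^2=\big(R_n^{d-1}/n\big)^{2\beta/(2\beta+2d-1)} .
\]
In effect, the tails divide the sample size by $R_n^{d-1}$.

\begin{ex}[Exponential and polynomial tails]
For $T(R)=\exp(-R^\alpha)$ we have $R_n\asymp(\log n)^{1/\alpha}$. For $T(R)=R^{-\gamma}$ we have $R_n^{\gamma+d/2+\tau(d-1)}=n^\tau$ and $\varepsilon_{n,2}(R_n)^2=R_n^{-d-2\gamma}$. This gives the table in the introduction. For $d=\beta=2$, the MISE has order $n^{-4/7}$ under bounded support, $n^{-12/23}$ for $\gamma=2$, and $n^{-4/9}$ over the full class of \cite{BMS}.
\end{ex}

\begin{ex}[Normal distribution]
Let $f_0$ be the standard normal density and $L>\|f_0\|_{\W^\beta}^2$. Consider the neighbourhood $\mathcal G:=\{f\in\W^\beta(L):|f-f_0|\le f_0/2\}$. For $R:=\sqrt{8\tau\log n}$ and large $n$, we have $M_n(R)\le1$ and
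\[
f_0\ge(2\pi)^{-d/2}n^{-\tau}\ge(2\pi)^{-d/2}M_n(R)R^{-d}\quad\text{on }\B_{R/2},
\]
so Theorem \ref{thm:loc} applies. On the other hand, $\mathcal G\subseteq\W^\beta(L,T)$ with $T(r)=1\wedge C_de^{-r^2/4}$, for which $R_n=O(\sqrt{\log n})$. Hence
\[
\mathfrak R_{n,2}(\mathcal G)^2\asymp\Big(\frac{(\log n)^{(d-1)/2}}{n}\Big)^{2\beta/(2\beta+2d-1)} .
\]
\end{ex}

\begin{ex}[Uniform distribution]
The uniform density on the unit disc is the second test case of \cite{BMS} and lies outside the theory there. Its Fourier transform is $O(\|\xi\|^{-3/2})$, so for each $\beta<1/2$ it belongs to $\W^\beta(L,0)$ with a suitable $L$. By Corollary \ref{cor:ad}(i), the MISE of $\widetilde f$ is $O(n^{-1/4+\delta})$ for every $\delta>0$.
\end{ex}

\section{Appendix}\label{sec:app}

The positive constants $C$ and $c$ may change from line to line. They, and the meaning of ``$n$ large'', depend only on the parameters allowed in the statement being proved. In particular, they never depend on $m$, $t$, $x$, $R$ or $T$.

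\subsection{Useful inequalities}

The first lemma is Bennett's inequality \cite{Ben}, combined with $(1+u)\log(1+u)-u\ge\frac u2\log(1+u)$ for $u\ge0$.

\begin{lem}[Bennett]\label{lem:ben}
Let $Y_1,\dots,Y_n$ be independent and centred, with $|Y_i|\le b$ and $\sum_i\mathrm{Var}(Y_i)\le v$. Then $\PP(|\sum_iY_i|>k)\le2(1+bk/v)^{-k/(2b)}$ for $k>0$.
\end{lem}

\begin{lem}[Talagrand, see \cite{Mas}]\label{lem:tal}
Let $Y_1,\dots,Y_n$ be i.i.d.\ and $G:=\sup_\ell|n^{-1}\sum_i(\ell(Y_i)-\E\ell(Y_i))|$, where $\ell$ runs through a countable class of functions with $|\ell|\le b$ and $\mathrm{Var}(\ell(Y_1))\le v$. There is a numerical constant $C_0$ such that, for $y>0$,
\[
\PP\big(G\ge2\E G+C_0(\sqrt{vy/n}+by/n)\big)\le e^{-y}.
\]
\end{lem}

\begin{lem}[Empirical Bernstein inequality, {\cite[Theorem 1]{AMS}}]\label{lem:emp}
Let $Y_1,\dots,Y_n$ be i.i.d.\ with values in an interval of length $b$. Let $\bar Y$ be their average and $\widehat v:=n^{-1}\sum_i(Y_i-\bar Y)^2$. Then, for $y>0$,
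\[
\PP\big(|\bar Y-\E Y_1|>\sqrt{2\widehat vy/n}+3by/n\big)\le3e^{-y}.
\]
\end{lem}

\begin{lem}[Assouad, see {\cite[Theorem 2.12]{Tsy}}]\label{lem:ass}
Let $P_\theta$, $\theta\in\{-1,1\}^k$, be probability measures. Assume that $P_\theta$ and $P_{\theta'}$ have total variation distance at most $1/2$ whenever $\theta$ and $\theta'$ differ in one coordinate. Then every estimator $\widehat\theta$ satisfies $\max_\theta\E_\theta\#\{j:\widehat\theta_j\ne\theta_j\}\ge k/4$.
\end{lem}

We also use three elementary facts. First, for real numbers $y=\theta+z$ and $t>0$,
\begin{equation}\label{eq:thr}
\big|y\ind\{|y|>2t\}-\theta\big|\le
\begin{cases}|\theta|\wedge3t,&|z|\le t,\\ 3|z|,&|z|>t.\end{cases}
\end{equation}
Second, for $2<p<q$ define $\vartheta=\vartheta(q)$ by $1/p=(1-\vartheta)/2+\vartheta/q$. For $\eta,\sigma>0$,
\begin{equation}\label{eq:bal}
\eta^2t^{p-2}=\sigma^qt^{p-q}=(\eta^{1-\vartheta}\sigma^\vartheta)^p\qquad\text{at }t=(\sigma^q/\eta^2)^{1/(q-2)}.
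\end{equation}
If $p<2d$, then $\vartheta(2d)-2\tau$ has the sign of $p-p_1$.

Third, let $f\in\W^\beta(L)$. Then $f=\sum_m\Delta_m$ in $\mathbb L^2$, where the sum runs over all levels. For $m>m_0$, the function $\F_d[\Delta_m]$ is supported in $\{m/4\le\|\xi\|\le m\}$ and bounded in modulus by $|\F_d[f]|$. The Hausdorff--Young and H\"older inequalities give
\begin{equation}\label{eq:LP}
\|\Delta_m\|_p\le Cm^{d/2-d/p-\beta},\qquad m>m_0,\quad 2\le p\le\infty .
\end{equation}

\subsection{Proof for Section \ref{sec:intro}}

\begin{proof}[Proof of Proposition \ref{prop:noise}]
The function $\F_1[H]$ is Lipschitz and compactly supported, so $|H(u)|\le C/(1+|u|)$. For a unit vector $e$ and $r>0$ we have $\PP(|\langle S_1,e\rangle|\le r)\le Cr$. Hence $\E H^2(\lambda\langle S_1,e\rangle)\le C/\lambda$ for $\lambda>0$. Conditioning on $X_1$ yields
\begin{equation}\label{eq:var}
\E_fH^2\big(m(\langle S_1,x\rangle-U_1)\big)=\E_fH^2\big(m\langle S_1,x-X_1\rangle\big)\le CI_f(x)/m .
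\end{equation}
For a set $E$ of finite measure, $\int_EI_f\le\sup_y\int_E\|x-y\|^{-1}\dd x\le C|E|^{1-1/d}$. Applied to subsets of $\{I_f>1/r\}$, this gives
\begin{equation}\label{eq:weak}
|\{x:1/I_f(x)<r\}|\le Cr^d,\qquad r>0 .
\end{equation}

Put $k:=nt/m^d$. Then $k\ge n^{(d-1)/(2d-1)}/4\ge n^{1/3}/4$. By \eqref{eq:band}, \eqref{eq:var} and Lemma \ref{lem:ben},
\[
\PP_f(|Z_m(x)|>t)^{1/2}\le\sqrt2\,\big(1+\alpha/I_f(x)\big)^{-2q},\qquad \alpha:=c_1km/n,\quad q:=c_2k,
\]
where $c_1,c_2>0$ depend only on $d$. Note that $\alpha q=c_1c_2t^2/\sigma_m^2$, and that $q\ge2d$ for $n$ large. We split the power into two equal factors. The first is at most
\[
(1+\alpha/J)^{-q}\le\exp\big(-\tfrac12\min\{\alpha q/J,\,q\}\big).
\]
By \eqref{eq:weak}, the integral of the second is at most
\[
C\int_0^\infty r^d\,q\alpha(1+\alpha r)^{-q-1}\dd r=\frac{C\,d!\,\alpha^{-d}}{(q-1)\cdots(q-d)}\le C(\alpha q)^{-d}.
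\]
The product of these two bounds gives the claim.
\end{proof}

\subsection{Proofs for Section \ref{sec:mm}}

If $R\ge1$ and $M_n(R)\le1$, then $h:=h_n(R)$ satisfies $h\le1$ and $R^d\le h^{-2\beta}$. Therefore
\begin{equation}\label{eq:poly}
n=R^{d-1}h^{-(2\beta+2d-1)}\le h^{-(4\beta+2d)} .
\end{equation}
In particular, $h\to0$ uniformly over such $R$.

\begin{proof}[Proof of Theorem \ref{thm:loc}]
We construct a cube of hypotheses and apply Lemma \ref{lem:ass}. Two lemmata on the needles are stated along the way and proved afterwards. Write $h:=h_n(R)$ and $a:=M_n(R)R^{-d}=h^\beta R^{-d/2}$.

Fix a real, odd, non-zero Schwartz function $\psi$ on $\R^d$ with
\begin{equation}\label{eq:cone}
\operatorname{supp}\F_d[\psi]\subseteq\{(\xi_1,\xi')\in\R\times\R^{d-1}:|\xi_1|\le1/4,\ 1\le\|\xi'\|\le2\}.
\end{equation}
We normalise it so that $\psi\ge1$ on some ball $Q$, and we choose $r_0$ with $Q\subseteq\B_{r_0}$. Let $\psi_h(w):=\psi(w)\phi(8h\|w\|)$. For $z\in\R^d$ with $R/4\le\|z\|\le3R/8$, choose an orthogonal matrix $O_z$ that maps $z/\|z\|$ to the first unit vector, and define the needle
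\[
g_z(y):=\psi_h\big(A_z(y-z)\big),\qquad A_z:=\operatorname{diag}\Big(\frac1{Rh},\frac1h,\dots,\frac1h\Big)O_z .
\]
Since $\psi_h$ is odd, $\int g_z=0$. Since $\psi_h$ is supported in $\B_{1/(8h)}$ and $A_z^{-1}$ has norm $Rh$,
\begin{equation}\label{eq:supp}
\operatorname{supp}g_z\subseteq z+\B_{R/8}\subseteq\{y:R/8\le\|y\|\le R/2\}.
\end{equation}
We call $Q_z:=z+A_z^{-1}Q$ the core of the needle. It has volume $|Q|Rh^d$. The first lemma says that the cores can fill a fixed proportion of $\B_{R/2}$ with little interference between the needles.

\begin{lem}\label{lem:pack}
For $n$ large there is a finite set $\mathcal Z$ of such points $z$ with $\#\mathcal Z\cdot Rh^d\ge cR^d$, whose cores are disjoint subsets of $\B_{R/2}$, and such that for all $\theta\in\{-1,1\}^{\mathcal Z}$ the function $G_\theta:=\sum_z\theta_zg_z$ satisfies
\[
\|G_\theta\|_\infty\le C,\qquad \|G_\theta\|_{\W^\beta}\le C/a,\qquad \theta_zG_\theta\ge1/2\ \text{ on }Q_z\text{ for each }z\in\mathcal Z.
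\]
\end{lem}

For $\delta\in(0,1)$, let $f_\theta:=f_0+\delta aG_\theta$. Since $f_0\ge ba$ on $\B_{R/2}$, a small $\delta$ ensures $|f_\theta-f_0|\le f_0/2$ and $\|f_\theta\|_{\W^\beta}\le\sqrt{L_0}+C\delta\le\sqrt L$. Thus all $f_\theta$ are densities in the class of the theorem. The second lemma says that a needle is almost invisible to hyperplanes which miss $\B_{1/4}$.

\begin{lem}\label{lem:rad}
For each $z\in\mathcal Z$ we have $|\Rad[g_z]|\le\zeta_1+\zeta_2$ with non-negative functions $\zeta_1,\zeta_2$ on $\Sph\times\R$, where $\zeta_1(s,u)=0$ for $|u|>1/4$ and
\[
a^2\iint\zeta_1^2\dd u\dd s\le\frac Cn,\qquad a\iint\zeta_2\dd u\dd s\le\frac Cn .
\]
\end{lem}

Let $\pi_\theta:=\rho_d^{-1}\Rad[f_\theta]$. As $f_\theta\ge b/2$ on $\B_{1/2}$, we have $\pi_\theta(s,u)\ge c$ for $|u|\le1/4$. If $\theta$ and $\theta'$ differ only at $z$, then $|\pi_\theta-\pi_{\theta'}|\le C\delta a(\zeta_1+\zeta_2)$. Distinguishing the cases $\zeta_1>\zeta_2$ and $\zeta_1\le\zeta_2$, we obtain
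\[
\big(\sqrt{\pi_\theta}-\sqrt{\pi_{\theta'}}\big)^2\le\min\Big\{\frac{(\pi_\theta-\pi_{\theta'})^2}{\pi_\theta},\,|\pi_\theta-\pi_{\theta'}|\Big\}\le C\delta^2a^2\zeta_1^2+C\delta a\zeta_2 .
\]
The squared Hellinger distance is thus at most $C\delta/n$ for one observation and at most $C\delta$ for the sample. We fix $\delta$ so small that the total variation distance between the laws of the samples is at most $1/2$.

Given an estimator $\widehat f$, let $\widehat\theta_z:=1$ if $\int_{Q_z}(\widehat f-f_0)\ge0$, and $\widehat\theta_z:=-1$ otherwise. If $\widehat\theta_z\ne\theta_z$, then Lemma \ref{lem:pack} gives $\int_{Q_z}|\widehat f-f_\theta|\ge\delta a|Q_z|/2$. By Lemma \ref{lem:ass},
\[
\max_\theta\E_{f_\theta}\int_{\B_{R/2}}|\widehat f-f_\theta|\ge\frac{\delta a|Q|Rh^d}{2}\cdot\frac{\#\mathcal Z}{4}\ge c\,aR^d=c\,M_n(R).
\]
Finally, $\|\widehat f-f_\theta\|_p\ge cR^{d/p-d}\int_{\B_{R/2}}|\widehat f-f_\theta|$ by H\"older's inequality, with $c$ independent of $p$.
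\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pack}]
On $\R^d\setminus\{0\}$ we use the metric
\[
\varrho(y,z):=\frac{\big|\|y\|-\|z\|\big|}{Rh}+\frac Rh\,\Big\|\frac{y}{\|y\|}-\frac{z}{\|z\|}\Big\| .
\]
We first show that
\begin{equation}\label{eq:metric}
\varrho(y,z)\le17\,\|A_z(y-z)\|\qquad\text{for }y\in\operatorname{supp}g_z .
\end{equation}
The first term of $\varrho$ is at most $\|y-z\|/(Rh)\le\|A_z(y-z)\|$. Let $y_\perp$ be the component of $y$ orthogonal to $z$, so that $\|y_\perp\|\le h\|A_z(y-z)\|$. By \eqref{eq:supp}, $y-y_\perp$ is a positive multiple of $z$. The two unit vectors in $\varrho$ therefore differ by at most $2\|y_\perp\|/\|y\|\le16\|y_\perp\|/R$, and \eqref{eq:metric} follows.

For each multi-index $\alpha$, we have $|\partial^\alpha\psi_h(w)|\le C_\alpha(1+\|w\|)^{-d-1}$ uniformly in $h\le1$. Since $A_z$ has norm $1/h$, \eqref{eq:metric} implies
\begin{equation}\label{eq:decay}
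|\partial^\alpha g_z(y)|\le C_\alpha h^{-|\alpha|}\big(1+\varrho(y,z)\big)^{-d-1},\qquad y\ne0 .
\end{equation}

Let $\Lambda>1+34r_0$ be a constant, and let $n$ be so large that $\Lambda h\le1$. We take for $\mathcal Z$ the points $r\omega$, where $r\in(R/4+\Lambda Rh\N_0)\cap[R/4,3R/8]$ and $\omega$ runs through a maximal $(\Lambda h/R)$-separated subset of $\Sph$. There are at least $1/(8\Lambda h)$ radii and at least $c(R/(\Lambda h))^{d-1}$ directions. Hence $\#\mathcal Z\cdot Rh^d\ge c\Lambda^{-d}R^d$.

Distinct points of $\mathcal Z$ have $\varrho$-distance at least $\Lambda$. For fixed $y\neq0$, at most one of them satisfies $\varrho(y,z)<\Lambda/2$. Counting radii and directions separately, we see that at most $Ck^d$ of them satisfy $\varrho(y,z)\le k\Lambda$, for any $k\ge1$. Summation over dyadic $k$ gives
\begin{equation}\label{eq:sum}
\sum_{z\in\mathcal Z:\,\varrho(y,z)\ge\Lambda/2}\varrho(y,z)^{-d-1}\le C\Lambda^{-d-1},
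\end{equation}
with $C$ independent of $\Lambda$.

By \eqref{eq:decay} and \eqref{eq:sum}, $\|\partial^\alpha G_\theta\|_\infty\le C_\alpha h^{-|\alpha|}$. As $G_\theta$ is supported in $\B_{R/2}$, it follows that $\|G_\theta\|_{\W^k}\le Ch^{-k}R^{d/2}$ for $k=0$ and $k=\lceil\beta\rceil$. H\"older's inequality in the Fourier domain yields $\|G_\theta\|_{\W^\beta}\le Ch^{-\beta}R^{d/2}=C/a$.

Finally, let $y\in Q_z$. Since $16hr_0\le1$, we have $\psi_h=\psi$ on $Q$. Hence $g_z(y)\ge1$, and in particular $y\in\B_{R/2}$. By \eqref{eq:metric}, $\varrho(y,z)\le17r_0<\Lambda/2$. All other points of $\mathcal Z$ thus appear in \eqref{eq:sum}, and
\[
\sum_{z'\ne z}|g_{z'}(y)|\le C\Lambda^{-d-1}\le1/2
\]
for a sufficiently large $\Lambda=\Lambda(d)$. This shows that the cores are disjoint and that $\theta_zG_\theta(y)\ge1/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rad}]
Let $\Psi_z(y):=\psi(A_z(y-z))$ be the untruncated needle, and set
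\[
\zeta_1:=|\Rad[\Psi_z]|\,\ind\{|u|\le1/4\},\qquad
\zeta_2:=|\Rad[\Psi_z]|\,\ind\{|u|>1/4\}+|\Rad[g_z-\Psi_z]| .
\]
For $s\in\Sph$ write $O_zs=(\eta_1,\eta')$, so that $\eta_1=\langle s,z\rangle/\|z\|$, and let $v:=(R\eta_1,\eta')$. By \eqref{eq:proj} and a change of variables,
\begin{equation}\label{eq:slice}
\Rad[\Psi_z](s,u)=\frac{Rh^{d-1}}{2\pi}\int_\R e^{-ir(u-\langle s,z\rangle)/h}\,\F_d[\psi](rv)\dd r .
\end{equation}
By \eqref{eq:cone}, the integrand vanishes unless $R|\eta_1|\le\|\eta'\|/4$. So only directions in the band $\Sigma:=\{s:|\eta_1|\le1/(4R)\}$ contribute, and $\Sigma$ has area at most $C/R$.

For $s\in\Sigma$ we have $|\langle s,z\rangle|\le1/8$ and $1/2\le\|\eta'\|\le\|v\|\le2$. The functions $r\mapsto\F_d[\psi](rv)$ are then supported in $[-4,4]$, and each of their derivatives is bounded uniformly in $s$ and $R$. Integration by parts in \eqref{eq:slice} gives, for $k:=\lceil4\beta+2d\rceil$,
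\[
|\Rad[\Psi_z](s,u)|\le CRh^{d-1}\Big(1+\frac{|u-\langle s,z\rangle|}{h}\Big)^{-k-1}\ind_\Sigma(s).
\]
Consequently,
\[
a^2\iint\zeta_1^2\le Ca^2\cdot R^2h^{2d-2}\cdot h\cdot R^{-1}=Ch^{2\beta+2d-1}R^{1-d}=C/n .
\]
For $s\in\Sigma$ and $|u|>1/4$ we have $|u-\langle s,z\rangle|\ge1/8$. The first summand of $\zeta_2$ therefore has integral at most $CRh^{d+k}$. By \eqref{eq:proj}, the second has integral at most $\rho_dRh^d\|\psi_h-\psi\|_1\le CRh^{d+k}$, because $\psi$ is a Schwartz function and $\psi_h=\psi$ on $\B_{1/(16h)}$. It remains to note that $aRh^d=h^{\beta+d}R^{1-d/2}\le1$, and that $h^k\le1/n$ by \eqref{eq:poly}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
Let $f_\circ$ be the density proportional to $\phi(\|\cdot\|)$, and $L_{\beta,d}:=\|f_\circ\|_{\W^\beta}^2$. With $R:=R_n$ and $M:=M_n(R_n)\le1$, define
\[
f_0:=\Big(1-\frac M2\Big)f_\circ+\frac M2R^{-d}f_\circ(\cdot/R).
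\]
Since $R\ge1$, we have $\|R^{-d}f_\circ(\cdot/R)\|_{\W^\beta}\le\|f_\circ\|_{\W^\beta}$. Thus $f_0$ satisfies the assumptions of Theorem \ref{thm:loc} with $L_0=L_{\beta,d}$ and $b=f_\circ(0)/2$. Any density $f\le\frac32f_0$ vanishes outside $\B_R$ and has mass at most $3M/4$ outside $\B_1$. By \eqref{eq:cross}, it obeys the envelope $T$. The class in Theorem \ref{thm:loc} is therefore contained in $\W^\beta(L,T)$, and the claim follows by Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dense}]
The lower bound is Theorem \ref{thm:low} for the subclass $\W^\beta(L,0)$, where $R_n=1$. For the upper bound, let $f\in\W^\beta(L)$. We use deterministic, level-dependent thresholds in the spirit of Delyon and Juditsky \cite{DJ}, and only the levels $m\le n^{1/(2d-1)}$. For these levels, $t_m\le\sigma_m\le1$.

Let $q\ge2d$ with $q>p$. Proposition \ref{prop:noise} implies $\E_fN(Z_m,t)\le C(\sigma_m/t)^q$ for all $t\ge t_m$. Indeed, $|Z_m|\le Cm^d\le Cn\sigma_m$, and for $t\le Cn\sigma_m$ the exponential factor is at most $C(\sigma_m/t)^{q-2d}$. With \eqref{eq:thr}, we obtain for $t\ge t_m$
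\begin{equation}\label{eq:det}
\E_f\big\|\widehat\Delta_m\ind\{|\widehat\Delta_m|>2t\}-\Delta_m\big\|_p^p\le C\int(|\Delta_m|\wedge t)^p+C\sigma_m^qt^{p-q}.
\end{equation}
Let $\eta_m:=m^{-\beta}$ for $m>m_0$ and $\eta_{m_0}:=1$, so that $\|\Delta_m\|_2\le C\eta_m$. We choose $t$ as the maximum of $t_m$ and $(\sigma_m^q/\eta_m^2)^{1/(q-2)}$. The integral in \eqref{eq:det} is always at most $C\eta_m^2t^{p-2}$. For $t=t_m$ it is also at most
\[
\|\kappa\|_1t_m^{p-1}=\|\kappa\|_1\sigma_m^{2d}t_m^{p-2d}\le C\sigma_m^qt_m^{p-q}.
\]
In both cases \eqref{eq:bal} shows that the $p$-th root of \eqref{eq:det} is at most $C\eta_m^{1-\vartheta}\sigma_m^\vartheta$, where $\vartheta=\vartheta(q)$. With $m_*:=n^{1/(2\beta+2d-1)}$,
\[
\eta_m^{1-\vartheta}\sigma_m^\vartheta=n^{-\tau}(m/m_*)^{\beta(\vartheta/(2\tau)-1)},\qquad m>m_0 .
\]

For $m\le m_*$ we fix $q$ with $\vartheta(q)>2\tau$. Since $p>p_1$, we can take $q=2d$ if $p<2d$, and $q$ close to $p$ otherwise. For $m>m_*$ we fix $q$ with $\vartheta(q)<2\tau$. This is possible because $\vartheta(q)\to1-2/p<2\tau$ as $q\to\infty$. Both geometric series sum to $O(n^{-\tau})$, and the level $m_0$ contributes $C\sigma_{m_0}^\vartheta=O(n^{-\tau})$.

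It remains to bound the omitted levels. For $2\le p<p_2$, \eqref{eq:LP} gives
\begin{equation}\label{eq:omit}
\|\Delta_m\|_p\le Cm^{d\tau-\beta}=Cm^{-\tau(2\beta+d-1)},\qquad m>m_0 .
\end{equation}
As $\beta>d/2$, the sum over $m>n^{1/(2d-1)}$ is $O(n^{-\tau})$.
\end{proof}

\subsection{Proofs for Section \ref{sec:dd}}

\begin{proof}[Proof of Theorem \ref{thm:or}]
Let $e_m:=\widehat\Delta_m\ind\{|\widehat\Delta_m|>2\widehat t_m\}-\Delta_m$ be the error without the local threshold, and let
\[
\Omega_m:=\{N(Z_m,t)\le W_m(t)\text{ for all }t\in\mathcal T_m\}.
\]
We use two lemmata, which are proved below. Both hold for $\chi\ge\chi_d$ with $\chi_d$ sufficiently large.

\begin{lem}\label{lem:conc}
For $n$ large, $\PP_f(\Omega_m^c)\le C\log(n)\exp(-c(\log n)^2/J)$.
\end{lem}

\begin{lem}\label{lem:step}
On $\Omega_m$ the following holds.
\begin{enumerate}
\item[(i)] If $\widehat t_m<\infty$, then $N(\Delta_m,\widehat t_m)\ge W_m(\widehat t_m)$.
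\item[(ii)] $\|e_m\|_p^p\le\frac{6^{p+1}d}{2d-p}\inf_{t>0}\big\{\int(|\Delta_m|\wedge t)^p+t^pW_m(t)\big\}$ for $1\le p<2d$.
\end{enumerate}
\end{lem}

The functions $\widetilde\Delta_m-\Delta_m$ and $e_m$ differ only where $2\widehat\lambda_m<|\widehat\Delta_m|\le2\widehat t_m$. There they equal $Z_m$ and $-\Delta_m$, respectively, and $|Z_m|\le\widehat\lambda_m$ implies $|Z_m|\le|\Delta_m|$. This proves the first of the inequalities
\[
|\widetilde\Delta_m-\Delta_m|^p\le|e_m|^p+|Z_m|^p\ind\{|Z_m|>\widehat\lambda_m\},\qquad
|e_m|^p\le|\Delta_m|^p+|Z_m|^p\ind\{|Z_m|>t_m\}.
\]
The second follows in the same way from $\widehat t_m\ge t_m$. Moreover, $|Z_m|+|\Delta_m|\le Cn^d$ and $\|\Delta_m\|_1\le C$, and Proposition \ref{prop:noise} gives
\begin{equation}\label{eq:floor}
\E_f[N(Z_m,t_m)^2]^{1/2}\le\int\PP_f(|Z_m(x)|>t_m)^{1/2}\dd x\le C/t_m\le Cn .
\end{equation}
By the Cauchy--Schwarz inequality and Lemma \ref{lem:conc}, for $n$ large,
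\[
\E_f\big[\|e_m\|_p^p\ind_{\Omega_m^c}\big]\le Cn^{2d^2+1}\PP_f(\Omega_m^c)^{1/2}\le n^{-2d}/2 .
\]

Next we apply Lemma \ref{lem:emp} to $Y_i=m^dH(m(\langle S_i,x\rangle-U_i))$ with $y=\chi^2\log(n)/2$. Here $\widehat v\le m^{2d-1}\widehat\mu_m(x)$, and $3by/n\le C\chi^2m^d\log(n)/n\le t_m$ for $n$ large. Hence
\begin{equation}\label{eq:local}
\PP_f\big(|Z_m(x)|>\widehat\lambda_m(x)\big)\le3n^{-\chi^2/2}.
\end{equation}
The same probability is at most $\PP_f(|Z_m(x)|>t_m)$. We take the geometric mean of the two bounds and use \eqref{eq:floor} to get
\[
\E_f\int|Z_m|^p\ind\{|Z_m|>\widehat\lambda_m\}\le Cn^{2d^2+1-\chi^2/4}\le n^{-2d}/2,
\]
provided that $\chi_d^2\ge8(d^2+d+1)$ and $n$ is large. Lemma \ref{lem:step}(ii) bounds the remaining term $\E_f[\|e_m\|_p^p\ind_{\Omega_m}]$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:conc}]
Since $|Z_m|\le Cm^d\le Cnt_m$, only $C\log n$ points $t\in\mathcal T_m$ need to be considered. Fix one of them and put $w:=W_m(t)$. Recall that $m^{1/2}\ge(\log n)^2$.

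If $t>\sigma_mm^{1/4}$, then Markov's inequality and Proposition \ref{prop:noise} give
\[
\PP_f(N(Z_m,t)>w)\le C\exp\big(-c\min\{m^{1/2}/J,\,n^{1/3}\}\big)\le C\exp\big(-c(\log n)^2/J\big).
\]

Now let $t\le\sigma_mm^{1/4}$, and define
\[
G:=\sup\Big\{\Big|\int Z_mg\Big|:\|g\|_\infty\le1,\ \|g\|_1\le w\Big\}.
\]
As $Z_m$ is bounded, the supremum may be restricted to a countable $\mathbb L^1$-dense subset. If $N(Z_m,t)>w$, then $G\ge wt$, as one sees by taking $g=\operatorname{sign}(Z_m)\ind_E$ with $E\subseteq\{|Z_m|>t\}$ and $|E|=w$. On the other hand, $G\le wt/4+\int(|Z_m|-t/4)_+$. By Proposition \ref{prop:noise},
\[
\E_fG\le\frac{wt}4+\int_{t/4}^\infty\E_fN(Z_m,r)\dd r\le\frac{wt}{4}+C\chi^{-2d}wt\le\frac{wt}3
\]
if $\chi_d$ is large enough.

The variable $G$ has the form required in Lemma \ref{lem:tal}, with the functions
\[
\ell_g(s,u):=\int m^dH\big(m(\langle s,x\rangle-u)\big)g(x)\dd x,\qquad|\ell_g|\le Cm^dw .
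\]
The Fourier transform of $m^dH(m\,\cdot)$ is bounded by $C|r|^{d-1}\ind\{|r|\le m\}$. Fourier inversion and the Cauchy--Schwarz inequality give
\[
|\ell_g(s,u)|^2\le C\Big(\int_{-m}^m|r|^{d-1}|\F_d[g](rs)|\dd r\Big)^2\le Cm^d\int_\R|r|^{d-1}|\F_d[g](rs)|^2\dd r .
\]
The right-hand side does not depend on $u$. Averaging over $s$ and using Plancherel's theorem, we find $\E_f\ell_g(S_1,U_1)^2\le Cm^d\|g\|_2^2\le Cm^dw$. Lemma \ref{lem:tal} now yields
\[
\PP_f(G\ge wt)\le\exp\Big(-c\min\Big\{\frac{nt^2w}{m^d},\,\frac{nt}{m^d}\Big\}\Big).
\]
Here $nt/m^d\ge n^{1/3}$ and
\[
\frac{nt^2w}{m^d}\ge m^{d-1}\Big(\frac{\sigma_m}{t}\Big)^{2d-2}\ge m^{(d-1)/2}\ge(\log n)^2 .
\]
A union bound over $t$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:step}]
We drop the index $m$, except in $t_m$ and $\mathcal T_m$. Let $E:=\{|\widehat\Delta|>2\widehat t\,\}$, so that $e=Z$ on $E$ and $e=-\Delta$ outside $E$. If $\widehat t<\infty$, then
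\[
2W(\widehat t\,)\le|E|\le N(\Delta,\widehat t\,)+N(Z,\widehat t\,)\le N(\Delta,\widehat t\,)+W(\widehat t\,).
\]
This proves (i) and shows that $|E|\le2N(\Delta,\widehat t\,)$.

For (ii) we may assume $\Delta\ne0$, since otherwise $\widehat t=\infty$ and $e=0$. The function $\mathcal B(t):=\int(|\Delta|\wedge t)^p$ is positive, continuous and non-decreasing, while $\mathcal V(t):=t^pW(t)$ decreases strictly from $\infty$ to $0$. They meet at a unique point $t_*$, and $\mathcal B(t_*)\le\inf_t(\mathcal B(t)+\mathcal V(t))$. If $\chi_d^{2d}\ge\|\kappa\|_1$, then
\[
\mathcal B(t_m)\le\|\kappa\|_1t_m^{p-1}\le\chi^{2d}t_m^{p-1}=\mathcal V(t_m),
\]
so that $t_*\ge t_m$.

We first bound the small errors. If $\widehat t<\infty$, then (i) gives $\mathcal B(\widehat t\,)\ge\widehat t^{\,p}N(\Delta,\widehat t\,)\ge\mathcal V(\widehat t\,)$, and hence $\widehat t\ge t_*$. It follows that $t_*^p|E|\le2t_*^pN(\Delta,t_*)\le2\mathcal B(t_*)$, which is trivially true for $\widehat t=\infty$ as well. Therefore
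\begin{equation}\label{eq:small}
\int(|e|\wedge6t_*)^p\le6^p\big(\mathcal B(t_*)+t_*^p|E|\big)\le3\cdot6^p\,\mathcal B(t_*).
\end{equation}

For the large errors, let $t'\in\mathcal T_m$. If $|e(x)|>3t'$ and $|Z(x)|\le t'$, then $x\notin E$ and $2t'<|\widehat\Delta(x)|\le2\widehat t$. Such points exist only if $t'<\widehat t$, and then they have measure less than $2W(t')$ by \eqref{eq:that}. Thus $N(e,3t')\le3W(t')$. For $t\ge t_*$ there is $t'\in\mathcal T_m\cap[t,2t)$, so $N(e,6t)\le3W(t)$. Hence
\begin{equation}\label{eq:large}
\int_{6t_*}^\infty pr^{p-1}N(e,r)\dd r\le3\cdot6^p\int_{t_*}^\infty pt^{p-1}W(t)\dd t=3\cdot6^p\frac{p}{2d-p}\,\mathcal V(t_*).
\end{equation}
The left-hand sides of \eqref{eq:small} and \eqref{eq:large} add up to $\|e\|_p^p$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ad}]
\emph{Part (i).} Let $f\in\W^\beta(L,T)$ and write
\[
R:=R_n,\quad M:=M_n(R),\quad a:=MR^{-d},\quad\varepsilon:=\varepsilon_{n,p}(R)=aR^{d/p},\quad m_*:=1/h_n(R).
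\]
Then $\varepsilon\ge n^{-\tau}$, and $m_0\le m_*\le n$ for $n$ large by \eqref{eq:poly}. With $\nu:=m/m_*$, we have
\begin{equation}\label{eq:scale}
\sigma_m=aR^{1/2}\nu^{d-1/2},\qquad m^{-\beta}=aR^{d/2}\nu^{-\beta}.
\end{equation}
Letting $r\downarrow R$ in \eqref{eq:cross} shows that $f$ has mass at most $M$ outside $\B_R$. We split $f$ at $\B_R$ in the convolution \eqref{eq:band}. For $r\ge2R$ with $mr\ge m_*^{1/(2d)}$, the rapid decay of $\kappa$ gives
\begin{equation}\label{eq:tail}
\int_{\|x\|>r}|\Delta_m|\le\|\kappa\|_1M+\int_{\|w\|>mr/2}|\kappa|\le C(M+m_*^{-\beta})\le CM .
\end{equation}
Denote the infimum in Theorem \ref{thm:or} by $D_m^p$. There are at most $C\log n$ levels in $\Mn$, so Minkowski's inequality yields
\[
\E_f\big[\|\widetilde f-f\|_p^p\big]^{1/p}\le C\sum_{m\in\Mn}D_m+\sum_{m>n}\|\Delta_m\|_p+\frac{C\log n}{n}.
\]
The last term is $O(\varepsilon)$. For the sums we distinguish three cases.

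If $\nu\le1$, take $t:=a\nu$ and $r:=2R\nu^{-1/(2d)}$. Then $mr\ge m_*^{1/(2d)}$, and \eqref{eq:scale} and \eqref{eq:tail} give
\[
D_m^p\le Ct^pr^d+Ct^{p-1}M+t^pW_m(t)\le C\varepsilon^p\big(\nu^{p-1/2}+\nu^{p-1}+\nu^{p+d(2d-3)}\big)\le C\varepsilon^p\nu^{p-1}.
\]

If $\nu>1$ and $p\le2$, then \eqref{eq:LP} and \eqref{eq:tail} with $r=2R$ give $\|\Delta_m\|_1\le CR^{d/2}\|\Delta_m\|_2+CM\le CaR^d$. Letting $t\to\infty$ and using H\"older's inequality, we obtain
\[
D_m^p\le\|\Delta_m\|_p^p\le\|\Delta_m\|_1^{2-p}\|\Delta_m\|_2^{2(p-1)}\le C\varepsilon^p\nu^{-2\beta(p-1)} .
\]
This bound on $\|\Delta_m\|_p$ also covers the levels $m>n$.

If $\nu>1$ and $2<p<p_1$, we use $\int(|\Delta_m|\wedge t)^p\le Cm^{-2\beta}t^{p-2}$ and \eqref{eq:bal} with $q=2d$. By \eqref{eq:scale},
\[
D_m\le Cm^{-\beta(1-\vartheta)}\sigma_m^\vartheta=C\varepsilon\,\nu^{\beta(\vartheta/(2\tau)-1)},\qquad\vartheta=\vartheta(2d)<2\tau .
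\]
The levels $m>n$ contribute $O(n^{-\tau})$ by \eqref{eq:omit}, which holds for every $\beta>0$.

In each case the bounds decay geometrically as $\nu$ moves away from $1$, so their sum is at most $C\varepsilon$.

\emph{Part (ii).} Fix $x\in\R^d$ and let $\bar m:=(n/\log n)^{1/(2\beta+d-1)}$. The claimed rate is the square of $\bar m^{d/2-\beta}=\sigma_{\bar m}\sqrt{\log n}$. By \eqref{eq:LP}, the series $\sum_m\Delta_m$ converges uniformly to $f$. Let $\Omega$ be the intersection of the events $\Omega_m$ and $\{|Z_m(x)|\le\widehat\lambda_m(x)\}$ over $m\in\Mn$. Since $|\widetilde f(x)-f(x)|\le Cn^d$, Lemma \ref{lem:conc} and \eqref{eq:local} show that $\Omega^c$ contributes $O(1/n)$ to the risk.

Let $m\le\bar m$. On $\Omega$ we have $|\widetilde\Delta_m(x)-\Delta_m(x)|\le3\widehat\lambda_m(x)$, whether or not $\widehat\Delta_m(x)$ is retained. As $\beta>d/2$, we have $t_m\le\sigma_m\le1$, and $\E_f\widehat\mu_m(x)\le C$ by \eqref{eq:var}. Hence
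\[
\sum_{m\le\bar m}\E_f[\widehat\lambda_m(x)^2]^{1/2}\le C\sigma_{\bar m}\sqrt{\log n}.
\]

Let $m>\bar m$. By \eqref{eq:LP},
\[
\|\Delta_m\|_{2d}^2/\sigma_m^2\le Cn\bar m^{-2\beta-d}=C\log(n)/\bar m<1
\]
for $n$ large. Markov's inequality then gives $N(\Delta_m,t)<W_m(t)$ for all $t>0$. For $m\in\Mn$, Lemma \ref{lem:step}(i) forces $\widehat t_m=\infty$ on $\Omega$, and \eqref{eq:thr} gives $|\widetilde\Delta_m(x)-\Delta_m(x)|\le|\Delta_m(x)|$. The levels $m>\bar m$, including those above $n$, thus contribute at most $\sum_{m>\bar m}\|\Delta_m\|_\infty\le C\bar m^{d/2-\beta}$ on $\Omega$. Minkowski's inequality combines the two ranges and proves (ii).
\end{proof}

\begin{thebibliography}{99}

\bibitem{Abh} A. Abhishek. Minimax optimal estimator in the stochastic inverse problem for exponential Radon transform. arXiv:2009.07131, 2020.

\bibitem{ABDJ} F. Abramovich, Y. Benjamini, D. L. Donoho and I. M. Johnstone. Adapting to unknown sparsity by controlling the false discovery rate. \emph{Ann. Statist.}, 34:584--653, 2006.

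\bibitem{AMS} J.-Y. Audibert, R. Munos and C. Szepesv\'ari. Exploration--exploitation tradeoff using variance estimates in multi-armed bandits. \emph{Theoret. Comput. Sci.}, 410:1876--1902, 2009.

\bibitem{BH} Y. Benjamini and Y. Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. Roy. Statist. Soc. Ser. B}, 57:289--300, 1995.

\bibitem{Ben} G. Bennett. Probability inequalities for the sum of independent random variables. \emph{J. Amer. Statist. Assoc.}, 57:33--45, 1962.

\bibitem{BMS} S. Brenner Miguel and J. Steck. Adaptive local density estimation in tomography. arXiv:2306.15640, 2023.

\bibitem{Cav} L. Cavalier. Efficient estimation of a density in a problem of tomography. \emph{Ann. Statist.}, 28:630--647, 2000.

\bibitem{DJ} B. Delyon and A. Juditsky. On minimax wavelet estimators. \emph{Appl. Comput. Harmon. Anal.}, 3:215--228, 1996.

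\bibitem{GL} A. Goldenshluger and O. Lepski. On adaptive minimax density estimation on $\R^d$. \emph{Probab. Theory Related Fields}, 159:479--543, 2014.

\bibitem{JS} I. M. Johnstone and B. W. Silverman. Speed of estimation in positron emission tomography and related inverse problems. \emph{Ann. Statist.}, 18:251--280, 1990.

\bibitem{JLL} A. Juditsky and S. Lambert-Lacroix. On minimax density estimation on $\R$. \emph{Bernoulli}, 10:187--220, 2004.

\bibitem{KLP} G. Kerkyacharian, E. Le Pennec and D. Picard. Radon needlet thresholding. \emph{Bernoulli}, 18:391--433, 2012.

\bibitem{KM} J. Klemel\"a and E. Mammen. Empirical risk minimization in inverse problems. \emph{Ann. Statist.}, 38:482--511, 2010.

\bibitem{KT} A. P. Korostelev and A. B. Tsybakov. Optimal rates of convergence of estimators in a probabilistic setup of tomography problem. \emph{Problems Inform. Transmission}, 27:73--81, 1991.

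\bibitem{Mas} P. Massart. About the constants in Talagrand's concentration inequalities for empirical processes. \emph{Ann. Probab.}, 28:863--884, 2000.

\bibitem{Qui} E. T. Quinto. Singularities of the X-ray transform and limited data tomography in $\R^2$ and $\R^3$. \emph{SIAM J. Math. Anal.}, 24:1215--1225, 1993.

\bibitem{Tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, New York, 2009.

\end{thebibliography}

\end{document}
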